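# FS-SINDy: Finite-Sample Valid and Asymptotically Optimal Post-Selection Inference for Sparse Identification of Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse identification of nonlinear dynamics (SINDy) builds a differential equation from a few terms of a candidate library. For the noise-free coefficient of a selected term, the PSI-SINDy method of Islam et al. (2026) gives confidence intervals that are asymptotically valid for one state and a polynomial library. We construct intervals for the same coefficient, after the same selection step, that are valid at every sample size. The guarantee holds for any number of states, any vector field, and any twice continuously differentiable library with polynomially bounded second derivatives. We also determine the best first-order accuracy of confidence limits that are valid conditionally on the selection data, and show that our limits attain it. With one state, finite-sample validity costs nothing to first order, and the intervals are asymptotically strictly shorter than those of PSI-SINDy. With several states it has a cost, which we identify exactly through minimum-norm polynomial majorants.

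**Keywords:** Sparse identification of nonlinear dynamics; post-selection inference; finite-sample validity; measurement error; efficiency bound.

## 1 Introduction

SINDy (Brunton et al., 2016) turns a measured trajectory into a short differential equation by sparse regression on candidate functions. Error bars for the retained terms must allow for two facts: the terms were chosen from the data, and the regressors were computed from noisy states.

Islam et al. (2026) address both with PSI-SINDy. Their primary target is the best linear approximation (BLA) coefficient of the noise-free weak regression in the selected model. Their main result (Theorem 3) shows that the conditional coverage of this target tends to the nominal level as the grid becomes dense. It concerns a scalar trajectory with four continuous derivatives and a polynomial library. Their finite-sample guarantee concerns a different, random target. The distinction matters: nominal 95% BLA intervals cover 87.82% of the time in their sine-drift study and 85.82% in their pendulum study. They list finite-sample calibration, multistate systems and broader libraries as open problems.

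We give one procedure, *FS-SINDy*, that solves these three problems, and we prove that its first-order accuracy cannot be improved.

The construction starts from what an autonomous differential equation says about the sampled states. With one state, the samples are monotone. This lets the data certify that a linearization around a pilot trajectory is accurate. With several states, the samples are essentially arbitrary. We then replace the linearization by a polynomial that lies above the relevant function everywhere and touches it at the pilot. An unbiased estimate of that polynomial can be biased for the function only in the safe direction.

**Contributions.**

- We obtain finite-sample conditional coverage of the selected BLA coefficient for scalar and multistate systems, with nonpolynomial terms allowed. No bound on the trajectory, its derivatives or the conditioning of the design is assumed (Theorem 1).
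- We derive the limit laws of both endpoints (Theorem 2) and a matching lower bound for all conditionally valid confidence limits (Theorem 3).
- In the setting of PSI-SINDy, our limiting width is strictly smaller for every allocation of its inference views. For the dynamics of its main calibration study, it is smaller by the factor $\sqrt3$ on supports containing the true terms (Proposition 1).

**Related Work.** Weak-form SINDy is due to Schaeffer and McCalla (2017) and Messenger and Bortz (2021). For an equation fixed in advance, Brunel et al. (2014) derive large-sample intervals, and Bortz et al. (2023) model the noise shared by response and design. Fasel et al. (2022) quantify uncertainty by bagging. We know of no earlier finite-sample guarantee or efficiency bound for the selected BLA coefficient.

Like PSI-SINDy, we separate selection from inference by Gaussian randomization (García Rasines and Young, 2023; Neufeld et al., 2024; Leiner et al., 2025). Perry et al. (2026) extend this approach to penalized M-estimators through a normal approximation. Data carving (Fithian et al., 2014) recovers further information when the selection rule is known.

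Several tools come from other problems. Spending part of the error probability on a nuisance confidence set follows Berger and Boos (1994). Our nuisance sets are simple versions of the monotone bands of Dümbgen (2003) and the confidence balls of Robins and van der Vaart (2006). Hermite correction is classical (Stefanski, 1989), and Cai and Low (2011) combine it with polynomial approximation. Armstrong and Kolesár (2018) optimize one-sided intervals at a smooth function while keeping coverage over a larger class. Ignatiadis and Wager (2022) use localization and convex programming to control bias for Gaussian mixtures. Our multistate bound is a one-sided form of the bound of Barankin (1949). It follows the principle of Rieder (2014) that projection on a convex tangent cone governs one-sided accuracy. The new steps are to identify that cone for sampled trajectories, to reach the projection with polynomials, and to attain it with finite-sample validity.

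## 2 Problem Setup

We first describe the data, then the obstacles to a finite-sample guarantee, and then the target. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $[M]=\{1,\dots,M\}$, $\Phi$ is the standard normal distribution function, and $z_p=\Phi^{-1}(p)$.

### 2.1 Weak-form SINDy and model selection

**Observations and dynamics.** Rescale time to $[0,1]$ and put $t_m=(m-1)/(M-1)$, with $M\ge2$. A *trajectory* is a $C^1$ curve $x^\star:[0,1]\to\mathbb R^d$ such that $\dot x^\star=f(x^\star)$ for some function $f$. We observe
$$
x_m=x_m^\star+\varepsilon_m,\qquad x_m^\star=x^\star(t_m),\qquad \varepsilon_m\overset{\rm iid}{\sim}N(0,\sigma^2I_d),\tag{1}
$$
with $\sigma>0$ known. Bold symbols such as $\mathbf x$ and $\mathbf x^\star$ stack the $M$ states. We treat the equation for one coordinate, labelled as the first coordinate $u^{(1)}$ of $u\in\mathbb R^d$.

**Library and weights.** Let $\theta_1,\dots,\theta_P:\mathbb R^d\to\mathbb R$ be the candidate terms and $\psi:[0,1]\to\mathbb R^K$ the vector of weak weights.

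**Assumption 1 (Library and weights).** Each $\theta_j$ is $C^2$, with $|\nabla^2\theta_j(u)|\le C(1+|u|)^{D-3}$ for some constant $C$ and even integer $D\ge4$. The function $\psi$ is $C^1$ and supported inside $(0,1)$. The matrix $G_M=M^{-1}\sum_m\psi'(t_m)\psi'(t_m)^\top$ is positive definite.

The assumption involves only objects chosen by the analyst. It admits polynomial, trigonometric and saturating terms, and their products.

**Feature selection.** Fix $a_1\in(0,1)$. As in PSI-SINDy, a support $\widehat S\subseteq[P]$ is chosen by an arbitrary rule from a thinned view $V_1\sim N(\mathbf x^\star,\sigma^2I/a_1)$ and independent randomization. Let $\mathcal A$ be the sigma-field they generate.

### 2.2 Statistical challenges for finite-sample inference

1. **Nonlinearity of the target.** The target involves the inverse of an unknown Gram matrix, which may be nearly singular.
2. **Bias of noisy features.** A nonanalytic feature has no unbiased estimator under Gaussian noise.
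3. **Unknown regularity.** Smoothing removes the noise asymptotically, but no bound on its bias is known in advance.

The third obstacle depends sharply on the number of states.

**Lemma 1 (Sampled trajectories).** *If $d=1$, every trajectory is monotone. If $d\ge2$, every sequence $u_1,\dots,u_M\in\mathbb R^d$ with distinct second coordinates is the sample at $t_1,\dots,t_M$ of a trajectory of a polynomial vector field.*

### 2.3 Inferential targets and hypotheses

Fix a support $S$ and a term $j\in S$. Collect the weak design and response in
$$
\Lambda(t,u)=\bigl(\psi(t)\theta_S(u)^\top,\,-\psi'(t)u^{(1)}\bigr),\qquad \mu(\mathbf u)=\frac1M\sum_m\Lambda(t_m,u_m),
$$
regarded as vectors. For a pair $(A,b)$ in which $A$ has full column rank, set
$$
F_M(A,b)=\bigl[(A^\top G_M^{-1}A)^{-1}A^\top G_M^{-1}b\bigr]_j .
$$

**Definition 1 (Selected BLA coefficient).** Put $\mu^\star=\mu(\mathbf x^\star)$. If its design part has full column rank, the target is $\xi^\star=F_M(\mu^\star)$.

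For $d=1$ this is the primary target $\xi^\star_{j,S}$ of Islam et al. (2026), since their scalar normalizations cancel. The selected model may be misspecified.

**Definition 2 (Valid limits).** Fix $0<\alpha<1$. Let $\bar U$ be computed from $\mathbf x$, the selection information and independent randomization. It is a *valid upper limit* if $\mathbb P(\xi^\star>\bar U\mid\mathcal A)\le\alpha/2$ almost surely, for every trajectory whose target is defined. Valid lower limits are defined symmetrically.

This says that the limit is valid given $\widehat S=S$, whichever selection rule is applied to $V_1$. Two valid limits yield a level-$\alpha$ test of $H_0:\xi^\star=c_0$, which rejects unless $c_0$ lies between them.

## 3 FS-SINDy

The procedure expands the target around a pilot, estimates the leading term from an independent view, and bounds every remainder from the data. We first prove validity and then study accuracy. All proofs are in the appendices.

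### 3.1 Three-view Gaussian data thinning

Put $a_2=(1-a_1)/(2+\log M)$, $a_3=1-a_1-a_2$ and $s_i^2=\sigma^2/a_i$. Draw independent $\mathbf e_i\sim N(0,a_i\sigma^2I)$ and set $V_i=\mathbf x+\mathbf e_i/a_i-\sum_l\mathbf e_l$. The views $V_i\sim N(\mathbf x^\star,s_i^2I)$ are independent, and $\sum_ia_iV_i=\mathbf x$ (Neufeld et al., 2024).

Let $h=\lceil M^{2/3}\rceil$ and define the windows $I_m^-=[M]\cap(m-h,m]$ and $I_m^+=[M]\cap[m,m+h)$. The pilot $\hat x_m$ is the average of $V_2$ over $I_m^-\cup I_m^+$. Given $\mathcal H=\sigma(\mathcal A,V_2)$,
$$
Z_m:=\frac{V_{3,m}-\hat x_m}{s_3}=w_m+\zeta_m,\qquad w_m=\frac{x_m^\star-\hat x_m}{s_3},\qquad \zeta_m\overset{\rm iid}\sim N(0,I_d),
$$
where the pilot errors $w_m$ are fixed and unknown.

Put $\hat\mu=\mu(\hat{\mathbf x})$. If its design part is rank deficient, report $\mathbb R$. Otherwise define $\hat\xi=F_M(\hat\mu)$, $\hat\gamma=\nabla F_M(\hat\mu)$ and
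$$
\Lambda_m(w)=\Lambda(t_m,\hat x_m+s_3w)-\Lambda(t_m,\hat x_m),\qquad \hat g_m=\hat\gamma^\top\Lambda_m .
$$
Let $J_m$ be the Jacobian of $\Lambda_m$ at zero. Then $\mu^\star-\hat\mu=M^{-1}\sum_m\Lambda_m(w_m)$, so the leading term of $\xi^\star-\hat\xi$ is $M^{-1}\sum_m\hat g_m(w_m)$.

### 3.2 Polynomial majorants

For a polynomial $p(w)=\sum_{\mathbf k}p_{\mathbf k}w^{\mathbf k}$ on $\mathbb R^d$, define
$$
\|p\|^2=\sum_{\mathbf k}\mathbf k!\,p_{\mathbf k}^2,\qquad \tilde p=\sum_{\mathbf k}p_{\mathbf k}\mathrm{He}_{\mathbf k},
$$
where $\mathrm{He}_{\mathbf k}$ is a product of probabilists' Hermite polynomials. The map $p\mapsto\tilde p$ commutes with translations. For $\zeta\sim N(0,I_d)$,
$$
\mathbb E\,\tilde p(w+\zeta)=p(w),\qquad \mathbb E\,\tilde p(\zeta)^2=\|p\|^2.\tag{2}
$$

Let $g(0)=0$. A *majorant* of $g$ is a polynomial $p$ with $p(0)=0$ and $p\ge g$ on $\mathbb R^d$. Write
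$$
\Gamma(g)=\inf\{\|p\|:p\text{ is a majorant of }g\},
$$
and write $\Gamma_n(g)$ when the degree is restricted to at most $n$.

Choose integers $n=n_M\ge D$ with $n_M\to\infty$ and $n_M=o(\log M)$. Define polynomials $p_m^\pm$ as follows.

- If $d=1$, take the tangent line $p_m^\pm(w)=\pm\hat g_m'(0)w$.
- If $d\ge2$, take the majorant of $\pm\hat g_m$ of degree at most $n$ with least norm.

The second choice is the unique solution of a finite-dimensional convex program (Appendix B.1). It has a closed form for quadratic libraries (Proposition 2).

### 3.3 Finite-sample inference for the selected BLA

Put $\delta=\alpha/\{12\log(eM)\}$ and
$$
T^\pm=\frac1M\sum_m\tilde p_m^\pm(Z_m),\qquad T_0^\pm=\frac1M\sum_m\tilde p_m^\pm(\zeta_m).
$$
The law of $T_0^\pm$ given $\mathcal H$ is known, and it is Gaussian when $d=1$. Let $q^\pm$ be the conditional $(1-\alpha/2+3\delta)$-quantile of $-T_0^\pm$.

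**Size of the pilot error.** For $d=1$, let $\bar V_{3,I}$ be the average of $V_3$ over $I$, and set
$$
R_m=\max_{I\in\{I_m^-,I_m^+\}}\left\{\frac{|\bar V_{3,I}-\hat x_m|}{s_3}+\sqrt{\frac{2\log(4M/\delta)}{\#I}}\right\},\qquad R=\max_mR_m,\qquad \rho^2=\frac1M\sum_mR_m^2 .
$$
For $d\ge2$, set
$$
R=\max_m|Z_m|+z_{1-\delta/2},\qquad \rho^2=\frac1M\left\{2\Bigl(\sum_m|Z_m|^2-Md\Bigr)_++4\sqrt{\frac{Md}\delta}+\frac8\delta\right\}.
$$

**Remainder allowances.** With suprema over $0<|w|\le R$, define
$$
H=\max_m\sup_w\frac{|\Lambda_m(w)-J_mw|}{|w|^2},\qquad B^\pm=\max_m\sup_w\frac{\|p_m^\pm(w+\cdot)-p_m^\pm(w)-p_m^\pm\|}{|w|}.
$$
Set $e^\pm=|\hat\gamma|H\rho^2$ if $d=1$, and $e^\pm=B^\pm\rho/\sqrt{M\delta}$ if $d\ge2$. The curvature of $F_M$ is covered by
$$
\rho_\mu=\Bigl|\frac1M\sum_mJ_mZ_m\Bigr|+\frac1M\Bigl(\frac1\delta\sum_m|J_m|^2\Bigr)^{1/2}+H\rho^2,\qquad e_F=\sup_{|v|\le\rho_\mu}\bigl|F_M(\hat\mu+v)-\hat\xi-\hat\gamma^\top v\bigr|.
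$$
If this ball around $\hat\mu$ contains a rank-deficient design, put $e_F=\infty$. The confidence limits are
$$
U=\hat\xi+(T^++q^++e^++e_F),\qquad L=\hat\xi-(T^-+q^-+e^-+e_F).\tag{3}
$$
We read $[L,U]$ as empty if $L>U$, which cannot happen when $d=1$.

**Theorem 1 (Finite-sample selected-BLA inference).** *Under model (1) and Assumption 1, $L$ and $U$ are valid limits for every $d\ge1$ and $M\ge2$. Hence, for every trajectory whose target is defined and every selection rule with $\mathbb P(\widehat S=S)>0$,*
$$
\mathbb P(L\le\xi^\star\le U\mid\widehat S=S)\ge1-\alpha .
$$

Replacing $\alpha$ by $\alpha/\#S$ gives simultaneous finite-sample coverage of all selected coefficients.

### 3.4 Asymptotic accuracy and optimality

Validity alone could be achieved by reporting $\mathbb R$. We now show that (3) loses nothing to first order.

**Assumption 2 (Dense-grid limit).** The trajectory, library, weights, $S$, $j$, $\sigma$, $a_1$ and $\alpha$ are fixed as $M\to\infty$, and $\mathbb P(\widehat S=S)>0$. The matrix $G=\int_0^1\psi'\psi'^\top dt$ is positive definite. The design part of $\mu_\infty=\int_0^1\Lambda(t,x^\star(t))\,dt$ has full column rank.

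Let $F$ be $F_M$ with $G$ in place of $G_M$. Put $\gamma=\nabla F(\mu_\infty)$, $s^2=\sigma^2/(1-a_1)$ and
$$
g_t(w)=\gamma^\top\{\Lambda(t,x^\star(t)+sw)-\Lambda(t,x^\star(t))\}.
$$
The delta-method variance $\omega_0^2$ and the one-sided variances $\omega_\pm^2$ are
$$
\omega_0^2=\int_0^1|\nabla g_t(0)|^2dt,\qquad
\omega_\pm^2=\begin{cases}\omega_0^2,&d=1,\\ \int_0^1\Gamma(\pm g_t)^2\,dt,&d\ge2.\end{cases}
$$

**Theorem 2 (Limit laws of the endpoints).** *Under Assumptions 1 and 2, $\omega_\pm<\infty$ and, conditionally on $\widehat S=S$,*
$$
\sqrt M(U-\xi^\star)\Rightarrow N(z_{1-\alpha/2}\,\omega_+,\ \omega_+^2),\qquad \sqrt M(\xi^\star-L)\Rightarrow N(z_{1-\alpha/2}\,\omega_-,\ \omega_-^2).
$$
*If $d=1$, then $\sqrt M(U-L)\to_p2z_{1-\alpha/2}\,\omega_0$, and the coverage tends to $1-\alpha$ provided $\omega_0>0$.*

The lower bound rests on a dual description of $\Gamma$. For a finitely supported nonnegative measure $\nu$ on $\mathbb R^d\setminus\{0\}$, put
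$$
\|\nu\|^2=\iint(e^{w^\top w'}-1)\,\nu(dw)\,\nu(dw').
$$

**Lemma 2 (Majorant duality).** *If $g$ is $C^2$, $g(0)=0$ and $\nabla^2g$ is polynomially bounded, then*
$$
\Gamma(g)=\sup\Bigl\{\int g\,d\nu:\ \|\nu\|\le1\Bigr\}.
$$

A measure $\nu$ describes an alternative trajectory in which a fraction of order $M^{-1/2}$ of the samples is displaced. The integral measures the resulting shift of the target, and $\|\nu\|$ measures how detectable the displacement is. By Lemma 1, such alternatives are available when $d\ge2$.

**Theorem 3 (Optimality).** *Let Assumptions 1 and 2 hold with $\omega_+>0$. If $d=1$, assume that $\dot x^\star$ never vanishes. For every sequence $\bar U$ of valid upper limits and every $c>0$,*
$$
\limsup_{M\to\infty}\mathbb P\{\sqrt M(\bar U-\xi^\star)\le c\mid\widehat S=S\}\le\Phi\Bigl(\frac c{\omega_+}-z_{1-\alpha/2}\Bigr).
$$
*The limit $U$ in (3) attains this bound for all $c$ simultaneously. The symmetric statement holds for lower limits, with $\omega_-$. For $d\ge2$, the bound holds even if validity is required only for polynomial vector fields.*

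The condition for $d=1$ holds for every nonconstant solution when $f$ is locally Lipschitz. The theorem compares limits in the sense of Definition 2, so it does not cover methods tailored to one known selection rule.

## 4 Analytical Comparisons

The comparisons below are exact calculations of limiting variances. We report no simulations.

### 4.1 Interval width relative to PSI-SINDy

Take $d=1$ and the library $1,u,\dots,u^{P-1}$. PSI-SINDy divides the fraction $1-a_1$ into positive parts $\bar a_2,\bar a_3,\bar a_4$ for its response, design and instrument. Its interval has width $2z_{1-\alpha/2}\,\omega_{\rm PSI}M^{-1/2}(1+o_p(1))$. Here $\omega_{\rm PSI}^2=\kappa_{j,S}^2+\tau_{j,S}^2$, in the notation of Islam et al. (2026, Theorem 2).

**Proposition 1 (Strict improvement in width).** *Under Assumptions 1 and 2, $\omega_0<\omega_{\rm PSI}$ for every allocation. If $\bar a_2=\bar a_3=\bar a_4$, the following also hold.*

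1. *If $f$ lies in the span of the selected terms, then $\omega_0^2\le\frac23\omega_{\rm PSI}^2$.*
2. *If $f$ is affine and $S$ contains the terms $1$ and $u$, then $\omega_0^2=\frac13\omega_{\rm PSI}^2$.*

The main calibration study of Islam et al. (2026) uses affine dynamics and equal fractions. On the supports in part 2, FS-SINDy asymptotically needs one third as many observations for the same width.

### 4.2 Multistate systems

**Proposition 2 (Cost of validity).** *Let $d\ge2$ and let Assumptions 1 and 2 hold.*

1. *We have $\omega_\pm\ge\omega_0$. Equality holds if and only if every $\pm g_t$ lies on or below its tangent plane at zero. In particular, $\omega_+=\omega_-=\omega_0$ if and only if every $g_t$ is linear.*
2. *If $g(w)=l^\top w+\frac12w^\top Qw$ with $Q$ symmetric, its least-norm majorant is $l^\top w+\frac12w^\top Q_+w$, where $Q_+$ is the positive part of $Q$. Thus $\Gamma(g)^2=|l|^2+\frac12|Q_+|^2$.*

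For example, take the Lotka–Volterra equation with $f_1(u)=c_1u^{(1)}-c_2u^{(1)}u^{(2)}$ and $c_2\ne0$, and a support containing both terms. Write $\mu_\infty=(A,b)$ and $y=[(A^\top G^{-1}A)^{-1}A^\top G^{-1}\psi]_j$. The limiting regression has zero residual, so $\gamma^\top\Lambda(t,u)=-y'(t)u^{(1)}-y(t)f_1(u)$ by (D.1). The Hessian of $g_t$ has eigenvalues $\pm s^2c_2y(t)$, and therefore
$$
\omega_\pm^2=\omega_0^2+\tfrac12s^4c_2^2\int_0^1y^2dt>\omega_0^2 .
$$
By Theorem 3, no valid limit attains the delta-method variance. Unbiased Hermite correction of $g_t$ itself is not optimal either: its variance $\int\|g_t\|^2dt$ exceeds $\omega_0^2$ by twice the necessary amount.

## 5 Conclusion

The selected BLA coefficient admits finite-sample valid inference for any number of states and a broad class of libraries. The same procedure attains the best first-order accuracy among conditionally valid limits. That accuracy is given by the delta-method variance for one state, and by the majorant norm $\Gamma$ for several.

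We still assume independent Gaussian noise of known variance. The accuracy results are asymptotic. The allowances in (3) are conservative and may dominate the width when $M$ is moderate or the selected design is poorly conditioned. Sharper allowances and a numerical study remain to be developed.

## References

- Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.
- Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* 20, 477–501.
- Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* 14, 187–214.
- Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1012–1016.
- Bortz, D. M., Messenger, D. A. and Dukic, V. (2023). Direct estimation of parameters in ODE models using WENDy. *Bull. Math. Biol.* 85, 110.
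- Brunel, N. J.-B., Clairon, Q. and d'Alché-Buc, F. (2014). Parametric estimation of ordinary differential equations with orthogonality conditions. *J. Amer. Statist. Assoc.* 109, 173–185.
- Brunton, S. L., Proctor, J. L. and Kutz, J. N. (2016). Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *Proc. Natl. Acad. Sci.* 113, 3932–3937.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.
- Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9, 423–449.
- Fasel, U., Kutz, J. N., Brunton, B. W. and Brunton, S. L. (2022). Ensemble-SINDy. *Proc. R. Soc. A* 478, 20210904.
- Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.
- García Rasines, D. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110, 597–614.
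- Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117, 1149–1166.
- Islam, A., Nishino, S., Shiraishi, T. and Takeuchi, I. (2026). PSI-SINDy: Post-selection inference for sparse identification of nonlinear dynamics. arXiv:2610.11486.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: Splitting a single data point. *J. Amer. Statist. Assoc.* 120, 135–146.
- Messenger, D. A. and Bortz, D. M. (2021). Weak SINDy: Galerkin-based data-driven model selection. *Multiscale Model. Simul.* 19, 1474–1497.
- Neufeld, A., Dharamshi, A., Gao, L. L. and Witten, D. (2024). Data thinning for convolution-closed distributions. *J. Mach. Learn. Res.* 25(57), 1–35.
- Perry, R., Panigrahi, S. and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.
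- Rieder, H. (2014). One-sided confidence about functionals over tangent cones. arXiv:1412.1701.
- Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 229–253.
- Schaeffer, H. and McCalla, S. G. (2017). Sparse model selection via integral terms. *Phys. Rev. E* 96, 023302.
- Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement-error models. *Comm. Statist. Theory Methods* 18, 4335–4358.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

# Appendices

## A Sampled trajectories

*Proof of Lemma 1.* Let $d=1$ and suppose that a trajectory $x$ is not monotone. Replacing $x$ by $-x$ if necessary, there are $a<b$ with $\dot x(a)>0>\dot x(b)$. The maximum over $[a,b]$ is attained at some $c$ with $x(c)>\max\{x(a),x(b)\}$.

If $x(a)\ge x(b)$, the first $t>c$ with $x(t)=x(a)$ has $\dot x(t)\le0$, although $\dot x(t)=f(x(a))>0$. If $x(a)<x(b)$, the last $t<c$ with $x(t)=x(b)$ has $\dot x(t)\ge0$, although $\dot x(t)=f(x(b))<0$. Both cases are contradictory.

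Let $d\ge2$. By interpolation, choose polynomial maps $p_1:\mathbb R\to\mathbb R^{d-1}$ and $p_2:\mathbb R\to\mathbb R$ with
$$
p_1(t_m)=(u_m^{(2)},\dots,u_m^{(d)}),\qquad p_2(u_m^{(2)})=u_m^{(1)}-t_m .
$$
The shears $\Psi_1(y)=y+(0,p_1(y^{(1)}))$ and $\Psi_2(y)=y+(p_2(y^{(2)}),0,\dots,0)$ have polynomial inverses. Put $\Psi=\Psi_2\circ\Psi_1$. The curve $x(t)=\Psi(t,0,\dots,0)$ satisfies $x(t_m)=u_m$. It solves $\dot x=f(x)$ for the polynomial field $f=(\partial_1\Psi)\circ\Psi^{-1}$. ∎

## B Polynomial majorants

### B.1 Existence and continuity

For a $C^2$ function $g$ with $g(0)=0$, put $g^\circ(w)=g(w)-\nabla g(0)^\top w$ and
$$
\|g\|_*=|\nabla g(0)|+\sup_w\frac{|\nabla^2g(w)|}{1+|w|^{D-2}}.
$$
We consider functions with $\|g\|_*<\infty$. For Lemma 2, enlarge $D$ if necessary. Integration along rays gives
$$
|\nabla g^\circ(w)|\le\|g\|_*(|w|+|w|^{D-1}),\qquad |g^\circ(w)|\le\|g\|_*(|w|^2+|w|^D).\tag{B.1}
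$$
Hence $\nabla g(0)^\top w+\|g\|_*(|w|^2+|w|^D)$ is a majorant, and $\Gamma_n(g)\le C_0\|g\|_*$ for all $n\ge D$, with $C_0=C_0(d,D)$. Majorants can be added, so $\Gamma_n$ is subadditive. Thus
$$
|\Gamma_n(g_1)-\Gamma_n(g_2)|\le C_0\|g_1-g_2\|_*,\tag{B.2}
$$
and the same bound holds for the decreasing limit $\Gamma$.

The majorants of degree at most $n$ form a nonempty closed convex set, which has a unique element of least norm. That element is the limit of the solutions obtained by imposing $p\ge g$ at increasing finite sets of rational points. It is therefore measurable in $g$.

Every majorant satisfies $\nabla p(0)=\nabla g(0)$, because $p-g$ is minimal at zero.

### B.2 Duality

Let $\mathcal F$ be the Hilbert space of real power series with zero constant term and finite norm $\|\cdot\|$ (Bargmann, 1961). For $k_w(y)=e^{w^\top y}-1$, comparison of coefficients gives $\langle\chi,k_w\rangle=\chi(w)$ for all $\chi\in\mathcal F$. Hence $k_\nu=\int k_w\,\nu(dw)$ has norm $\|\nu\|$. By Cauchy–Schwarz, the homogeneous part $\chi_k$ of degree $k$ satisfies
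$$
|\chi_k(w)|\le\|\chi_k\|\,E_k(w),\qquad E_k(w):=|w|^k/\sqrt{k!}.\tag{B.3}
$$

*Proof of Lemma 2.* Call the supremum $\Gamma^*$. Every majorant $p$ satisfies $\int g\,d\nu\le\langle p,k_\nu\rangle\le\|p\|\|\nu\|$. Hence $0\le\Gamma^*\le\Gamma(g)<\infty$, and $\int g\,d\nu\le\Gamma^*\|\nu\|$ for all $\nu$. It remains to prove $\Gamma(g)\le\Gamma^*$.

*Step 1: a dominating function in $\mathcal F$.* Let $\mathcal B$ be the closed ball of radius $\Gamma^*$ in $\mathcal F$, and let $X\subset\mathbb R^d\setminus\{0\}$ be finite. The restrictions of elements of $\mathcal B$ to $X$ form a compact convex subset of $\mathbb R^X$.

Suppose this subset misses $\{y:y\ge g|_X\}$. Strict separation then gives weights $\nu$ on $X$, which are nonnegative because the second set is a translated orthant. They satisfy
$$
\Gamma^*\|\nu\|=\sup_{\chi\in\mathcal B}\int\chi\,d\nu<\int g\,d\nu,
$$
a contradiction. So the weakly closed sets $\{\chi\in\mathcal B:\chi(w)\ge g(w)\}$ have the finite intersection property. Weak compactness gives $\chi\in\mathcal B$ with $\chi\ge g$ everywhere. As before, $\nabla\chi(0)=\nabla g(0)$.

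*Step 2: geometric decay of the coefficients.* For $0<\lambda<1$, put
$$
\bar\chi(w)=\nabla g(0)^\top w+\chi^\circ(\lambda w)+(1-\lambda)\|g\|_*(|w|^2+|w|^D).
$$
By (B.1), the last term bounds $|g^\circ(w)-g^\circ(\lambda w)|$. Since $\chi^\circ\ge g^\circ$, we get $\bar\chi\ge g$. Moreover $\|\bar\chi-\chi\|\to0$ as $\lambda\uparrow1$, by dominated convergence of the coefficient series. It therefore suffices to show $\Gamma(g)\le\|\bar\chi\|$ for each fixed $\lambda$.

By (B.1) and (B.3), there is a constant $C$, depending on $\lambda$, such that
$$
|\bar\chi_k|\le C\lambda^kE_k\quad(k\ge1),\qquad |g|\le C\sum_{k=1}^D\lambda^kE_k .
$$

*Step 3: truncation.* Let $n\ge D$ be divisible by four, and put $\bar\chi_{\le n}=\sum_{k\le n}\bar\chi_k$.

If $|w|^2\le n$, then $E_k(w)\le E_n(w)$ for $k>n$. Hence
$$
g-\bar\chi_{\le n}\le\bar\chi-\bar\chi_{\le n}\le\frac{C\lambda^n}{1-\lambda}E_n .
$$
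If $|w|^2>n$ and $k\le n$, then $E_k(w)/E_n(w)\le\prod_{i=k+1}^n\sqrt{i/n}\le1$. For $k\le n/2$, the factors with $n/2<i\le3n/4$ bound this product by $(3/4)^{n/8}$. Hence
$$
g-\bar\chi_{\le n}\le2C\sum_{k=1}^n\lambda^kE_k\le\eta_nE_n,\qquad \eta_n:=\frac{2C}{1-\lambda}\bigl\{(3/4)^{n/8}+\lambda^{n/2}\bigr\}.
$$
The two cases show that the polynomial $\bar\chi_{\le n}+\eta_nE_n$ is a majorant of $g$. By the multinomial theorem,
$$
\|E_n\|^2=\sum_{k_1+\dots+k_d=n/2}\binom{n/2}{\mathbf k}^2\Big/\binom n{2\mathbf k}\le(n/2+1)^d .
$$
Each ratio is at most one, because concatenation maps pairs of words with letter counts $\mathbf k$ injectively to words with counts $2\mathbf k$. Since $\eta_n$ decays exponentially, $\Gamma(g)\le\|\bar\chi\|+\eta_n\|E_n\|\to\|\bar\chi\|$. ∎

## C FS-SINDy proofs

### C.1 Finite-sample coverage

*Proof of Theorem 1.* Condition on $\mathcal H$. We may assume that the pilot design has full rank. We first show that
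$$
\max_m|w_m|\le R\quad\text{and}\quad\frac1M\sum_m|w_m|^2\le\rho^2\tag{C.1}
$$
hold together with probability at least $1-\delta$.

Let $d=1$, and write $\bar x_I^\star$ for the average of $\mathbf x^\star$ over $I$. A Gaussian tail bound and a union bound show that, with probability at least $1-\delta$, all $2M$ windows satisfy
$$
|\bar V_{3,I}-\bar x_I^\star|\le s_3\sqrt{2\log(4M/\delta)/\#I}.\tag{C.2}
$$
By Lemma 1, $x_m^\star$ lies between $\bar x^\star_{I_m^-}$ and $\bar x^\star_{I_m^+}$. So (C.2) gives $|w_m|\le R_m$ for all $m$, which implies (C.1).

Let $d\ge2$. Choose $m$ maximizing $|w_m|$ and a unit vector $v$ with $v^\top w_m=|w_m|$. Then $|w_m|\le|Z_m|-v^\top\zeta_m\le R$ with probability at least $1-\delta/2$.

Next put $W=\sum_m|w_m|^2$. The statistic $\widehat W=\sum_m|Z_m|^2-Md$ has mean $W$ and variance $2Md+4W$. By Chebyshev's inequality, with probability at least $1-\delta/2$,
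$$
W-\widehat W\le\sqrt{(4Md+8W)/\delta}\le2\sqrt{Md/\delta}+W/2+4/\delta .
$$
Rearranging gives $W\le M\rho^2$, which completes the proof of (C.1).

Fix a sign and define $\Delta^\pm$ by
$$
T^\pm=\frac1M\sum_mp_m^\pm(w_m)+T_0^\pm+\Delta^\pm .\tag{C.3}
$$
By (2) and commutation with translations, $\Delta^\pm$ has mean zero and variance
$$
v_\pm^2=M^{-2}\sum_m\|p_m^\pm(w_m+\cdot)-p_m^\pm(w_m)-p_m^\pm\|^2 .
$$
Consider the three events
$$
\Bigl|\sum_mJ_m\zeta_m\Bigr|^2\le\frac1\delta\sum_m|J_m|^2,\qquad |\Delta^\pm|\le\frac{v_\pm}{\sqrt\delta},\qquad -T_0^\pm\le q^\pm .
$$
They fail with probabilities at most $\delta$, $\delta$ and $\alpha/2-3\delta$, by Markov's inequality and the definition of $q^\pm$. So they and (C.1) all hold with probability at least $1-\alpha/2$. We work on their intersection.

The identity
$$
\mu^\star-\hat\mu=\frac1M\sum_mJ_m(Z_m-\zeta_m)+\frac1M\sum_m\{\Lambda_m(w_m)-J_mw_m\}
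$$
gives $|\mu^\star-\hat\mu|\le\rho_\mu$. Consequently
$$
\pm(\xi^\star-\hat\xi)\le\frac1M\sum_m\pm\hat g_m(w_m)+e_F .
$$
If $d=1$, then $\pm\hat g_m(w_m)\le p_m^\pm(w_m)+|\hat\gamma|H|w_m|^2$ and $\Delta^\pm=0$. If $d\ge2$, then $\pm\hat g_m\le p_m^\pm$, and $|\Delta^\pm|\le e^\pm$ because $v_\pm\le B^\pm\rho/\sqrt M$. In both cases (C.3) yields
$$
\pm(\xi^\star-\hat\xi)\le T^\pm+q^\pm+e^\pm+e_F .
$$
This is $\xi^\star\le U$ for the plus sign and $\xi^\star\ge L$ for the minus sign. Averaging over $V_2$ proves the theorem. ∎

### C.2 Limit laws

*Proof of Theorem 2.* For fixed $S$ and $j$, the limits depend only on $(V_2,V_3)$. Conditioning on $\widehat S=S$ therefore leaves their law unchanged. We write $\widetilde O_p$ for $O_p$ up to a fixed power of $\log M$.

*Step 1: the pilot.* The trajectory is Lipschitz, so the pilot has bias $O(h/M)$. Its coordinates have variance at most $s_2^2/h$. A Gaussian union bound gives
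$$
\max_m|w_m|=\widetilde O_p(M^{-1/3}),\qquad |\hat\mu-\mu^\star|=\widetilde O_p(M^{-1/3}).
$$
Riemann sums give $\mu^\star\to\mu_\infty$ and $G_M\to G$. On a fixed neighborhood of $\mu_\infty$, $F_M$ and its first two derivatives converge uniformly to those of $F$. Hence $\hat\gamma\to_p\gamma$ and
$$
\xi^\star-\hat\xi=\frac1M\sum_m\hat g_m(w_m)+\widetilde O_p(M^{-2/3}).\tag{C.4}
$$

*Step 2: the polynomials.* The function $c^\top\{\Lambda(t,u+r\,\cdot)-\Lambda(t,u)\}$ depends continuously on $(t,u,r,c)$ in the norm $\|\cdot\|_*$. Indeed, its derivatives vary continuously on compact sets of $w$, and its Hessian is $O(1+|w|^{D-3})$ locally uniformly in the parameters. Since $s_3\to s$, it follows that $\max_m\|\hat g_m-g_{t_m}\|_*\to_p0$.

By (B.2), the functions $t\mapsto\Gamma_n(\pm g_t)$ are continuous and decrease to a continuous limit. Dini's theorem makes this convergence uniform. Applying (B.2) again gives
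$$
\max_m\|p_m^\pm\|=O_p(1),\qquad \frac1M\sum_m\|p_m^\pm\|^2\to_p\omega_\pm^2 .\tag{C.5}
$$
For $d=1$, (C.5) follows directly from the convergence of $\hat g_m'(0)$.

The functions $p_m^\pm$ and $\pm\hat g_m$ have the same value and gradient at zero. For $|w|\le1$, (B.3) and Cauchy–Schwarz give $|p^\circ(w)|\le\|p\||w|^2$. Together with (B.1), this gives
$$
\frac1M\sum_m\bigl|p_m^\pm(w_m)\mp\hat g_m(w_m)\bigr|=\widetilde O_p(M^{-2/3}).\tag{C.6}
$$

*Step 3: the allowances.* For $d=1$, the event (C.2) has probability tending to one. On it,
$$
R_m\le|w_m|+O(h/M)+2\sqrt{\frac{2\log(4M/\delta)}{\min(h,m,M-m+1)}} .
$$
Hence $\rho^2=\widetilde O_p(M^{-2/3})$. For $d\ge2$, we have $W=\widetilde O_p(M^{1/3})$ and $\widehat W=O_p(M^{1/2})$, so $\rho^2=\widetilde O_p(M^{-1/2})$.

In both cases $R=O_p(\sqrt{\log M})$, and Assumption 1 gives $H=\widetilde O_p(1)$. Since $\max_m|J_m|=O_p(1)$, we obtain $\rho_\mu=\widetilde O_p(M^{-1/3})$ and $e_F=\widetilde O_p(M^{-2/3})$. For $d=1$, also $e^\pm=\widetilde O_p(M^{-2/3})$.

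For $d\ge2$, comparison of coefficients gives $\sum_i\|\partial_ip\|^2\le n\|p\|^2$ whenever $p$ has degree at most $n$. Taylor's formula then gives
$$
\|p(w+\cdot)-p\|\le\sum_{k\ge1}\frac{\|(w^\top\nabla)^kp\|}{k!}\le(e^{\sqrt n|w|}-1)\|p\| .
$$
Removing the constant term does not increase the norm, so $B^\pm\le\sqrt n\,e^{\sqrt nR}\max_m\|p_m^\pm\|$. Since $\sqrt nR=o_p(\log M)$, this is $o_p(M^\epsilon)$ for every $\epsilon>0$. Thus $e^\pm=o_p(M^{-1/2})$. By Appendix C.1, $|\Delta^\pm|\le e^\pm$ with probability at least $1-2\delta\to1$.

*Step 4: the leading term.* Combining (3), (C.3), (C.4), (C.6) and Step 3 gives
$$
U-\xi^\star=T_0^++q^++o_p(M^{-1/2}),\qquad \xi^\star-L=T_0^-+q^-+o_p(M^{-1/2}).
$$
Given $\mathcal H$, the variables $\tilde p_m^\pm(\zeta_m)$ are independent and centered, with variances $\|p_m^\pm\|^2$. Gaussian hypercontractivity states that $\mathbb EX^4\le9^n(\mathbb EX^2)^2$ for a polynomial $X$ of degree at most $n$ in Gaussian variables (Janson, 1997, Chapter 5). The fourth moments of the summands of $\sqrt M\,T_0^\pm$ therefore sum to $O_p(9^n/M)=o_p(1)$.

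Every subsequence has a further subsequence along which this limit and the limit in (C.5) hold almost surely. Along it, Lyapunov's theorem gives the conditional limit $N(0,\omega_\pm^2)$ for $\sqrt M\,T_0^\pm$. If $\omega_\pm=0$, Chebyshev's inequality gives the same conclusion. Since $\delta\to0$, also $\sqrt M\,q^\pm\to_pz_{1-\alpha/2}\,\omega_\pm$. This proves the limit laws.

For $d=1$, we have $T^++T^-=0$, which gives the width. The two noncoverage events are disjoint, and each has probability tending to $\alpha/2$ when $\omega_0>0$. ∎

### C.3 The lower bound

*Proof of Theorem 3.* The vector $Y=(\mathbf x-a_1V_1)/(1-a_1)$ is independent of $\mathcal A$. Under a trajectory with samples $\mathbf u$, its law is $P_{\mathbf u}=N(\mathbf u,s^2I)$. The limit $\bar U$ is a function of $Y$, the selection information and independent randomization.

Under the given trajectory $x^\star$, define the test
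$$
\varphi_M(y)=\mathbb P\{\bar U\le\xi^\star+c/\sqrt M\mid Y=y,\ \widehat S=S\}.
$$
We must bound $P_{\mathbf x^\star}\varphi_M$. Let $\mathcal O_M$ be the open set of all $\mathbf u$ with full-rank design and $F_M(\mu(\mathbf u))>\xi^\star+c/\sqrt M$. The laws of the selection information under different trajectories have the same null sets. Integrating the inequality in Definition 2 therefore gives
$$
P_{\mathbf u}\varphi_M\le\alpha/2\tag{C.7}
$$
for every sampled trajectory $\mathbf u\in\mathcal O_M$. The left side is continuous in $\mathbf u$. For $d\ge2$, Lemma 1 thus extends (C.7) to all of $\mathcal O_M$, using polynomial fields only.

We use a standard consequence of the Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998, Chapters 6 and 15). Suppose $\log(dQ_M/dP_{\mathbf x^\star})\Rightarrow N(-v^2/2,v^2)$ under $P_{\mathbf x^\star}$, with $v>0$, and $\limsup Q_M\varphi_M\le\alpha/2$. Then
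$$
\limsup P_{\mathbf x^\star}\varphi_M\le\Phi(v-z_{1-\alpha/2}).\tag{C.8}
$$
Fix $0<\epsilon<\omega_+$.

*One state.* By density in $L^2[0,1]$, choose a $C^1$ function $\eta$ with
$$
\int_0^1\eta(t)g_t'(0)\,dt>c,\qquad v:=\|\eta\|_{L^2}\le c/\omega_0+\epsilon .
$$
For large $M$, the curve $u=x^\star+s\eta/\sqrt M$ has nonvanishing derivative. It is therefore a trajectory, with field $\dot u\circ u^{-1}$. Taylor's theorem shows that its samples lie in $\mathcal O_M$ for large $M$. The log-likelihood ratio of $Q_M=P_{\mathbf u}$ is Gaussian with variance tending to $v^2$. Apply (C.7) and (C.8), and let $\epsilon\downarrow0$.

*Several states.* For each $t$, Lemma 2 gives a measure $\nu$ with $\|\nu\|\le1$ and $\int g_t\,d\nu>\Gamma(g_t)-\epsilon$. Both sides are continuous in $t$. By compactness, there is a piecewise constant family $\nu_t^0$, with finitely many pieces, that has these properties for all $t$. Put
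$$
\nu_t=\frac{(c+\epsilon)\,\Gamma(g_t)}{\omega_+(\omega_+-\epsilon)}\,\nu_t^0 .
$$
Since $\int_0^1\Gamma(g_t)\,dt\le\omega_+$,
$$
\int_0^1\!\!\int g_t\,d\nu_t\,dt\ge c+\epsilon,\qquad 0<v:=\Bigl(\int_0^1\|\nu_t\|^2dt\Bigr)^{1/2}\le\frac{c+\epsilon}{\omega_+-\epsilon}.\tag{C.9}
$$
These measures have bounded mass and are supported on one finite set.

For large $M$, draw independent displacements $X_m$ whose laws equal $\nu_{t_m}/\sqrt M$ away from zero, with the remaining mass at zero. Put $u_m=x_m^\star+sX_m$, and let $Q_M$ be the resulting mixture of the laws $P_{\mathbf u}$.

The vector $\sqrt M\{\mu(\mathbf u)-\mu^\star\}$ has covariance $O(M^{-1/2})$. Its mean is a Riemann sum converging to
$$
\int_0^1\!\!\int\{\Lambda(t,x^\star(t)+sw)-\Lambda(t,x^\star(t))\}\,\nu_t(dw)\,dt .
$$
By Taylor's theorem, $\sqrt M\{F_M(\mu(\mathbf u))-\xi^\star\}$ converges in probability to the first integral in (C.9). Thus $\mathbf u\in\mathcal O_M$ with probability tending to one, and (C.7) gives $\limsup Q_M\varphi_M\le\alpha/2$.

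With $\bar\zeta_m=(Y_m-x_m^\star)/s$, the likelihood ratio is
$$
\frac{dQ_M}{dP_{\mathbf x^\star}}=\prod_m\Bigl(1+\frac{\ell_m}{\sqrt M}\Bigr),\qquad \ell_m=\int\bigl(e^{w^\top\bar\zeta_m-|w|^2/2}-1\bigr)\,\nu_{t_m}(dw).
$$
Under $P_{\mathbf x^\star}$, the $\ell_m$ are independent and centered. They have variances $\|\nu_{t_m}\|^2$ and uniformly bounded fourth moments. Hence $\max_m|\ell_m|/\sqrt M\to_p0$, and
$$
\log\frac{dQ_M}{dP_{\mathbf x^\star}}=\frac1{\sqrt M}\sum_m\ell_m-\frac1{2M}\sum_m\ell_m^2+o_p(1)\Rightarrow N(-v^2/2,v^2).
$$
Apply (C.8) and (C.9), and let $\epsilon\downarrow0$.

Replacing $F_M$ by $-F_M$ gives the bound for lower limits. Attainment follows from Theorems 1 and 2. ∎

## D Variance comparisons

Let $\beta=(A^\top A)^{-1}A^\top b$ and $r=b-A\beta$. Differentiating the normal equations gives
$$
\mathrm d\beta=(A^\top A)^{-1}\{A^\top(\mathrm db-\mathrm dA\,\beta)+\mathrm dA^\top r\}.\tag{D.1}
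$$
This computes $\gamma$ after the design and response are whitened by any positive multiple of $G^{-1/2}$.

*Proof of Proposition 1.* We first recall the variance of PSI-SINDy (Islam et al., 2026, Theorem 2 and Appendices B.1, B.3 and B.4). Put $\bar s_i^2=\sigma^2/\bar a_i$ and $\phi=(\bar s_2^2G)^{-1/2}\psi$. Take $A=\int\phi\,\theta_S(x^\star)^\top dt$ and $b=-\int\phi'x^\star dt$, with $\beta$ and $r$ as above. Let $S'=S\setminus\{j\}$, $\pi=A_{S'}^+A_j$, $v=A_j-A_{S'}\pi$ and $q=|v|^2$. Then $\kappa_{j,S}^2=1/q$, and $\tau_{j,S}^2$ is the variance of
$$
q^{-1}\{r^\top(\mathcal E_{4,j}-\mathcal E_{3,S'}\pi)-v^\top\mathcal E_{3,S}\beta\}.
$$
Here $\mathcal E_3$ and $\mathcal E_4$ are independent centered Gaussian matrices whose columns satisfy
$$
\operatorname{Cov}(\mathcal E_{i,l},\mathcal E_{i,l'})=\int_0^1\phi\phi^\top\sum_{k\ge1}\frac{\bar s_i^{2k}}{k!}\,\theta_l^{(k)}(x^\star)\,\theta_{l'}^{(k)}(x^\star)\,dt .
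$$

Put $y=v^\top\phi/q$ and $y_r=r^\top\phi/q$. Define the functions of $(t,u)$
$$
\eta_2=-y'u,\qquad \eta_3=-y\,\beta^\top\theta_S(u)-y_r\,\pi^\top\theta_{S'}(u),\qquad \eta_4=y_r\,\theta_j(u).
$$
Column $j$ of $(A^\top A)^{-1}$ has entries $1/q$ at $j$ and $-\pi/q$ on $S'$. So (D.1) gives $\gamma^\top\Lambda=\eta_2+\eta_3+\eta_4$. Also $\bar s_2^2\int y'^2dt=1/q$. With $l_i(t)=\partial_u\eta_i(t,x^\star(t))$, it follows that
$$
\omega_{\rm PSI}^2=\sum_{i=2}^4\sum_{k\ge1}\frac{\bar s_i^{2k}}{k!}\int_0^1\{\partial_u^k\eta_i(t,x^\star(t))\}^2dt\ \ge\ \sigma^2\sum_{i=2}^4\int_0^1\frac{l_i^2}{\bar a_i}\,dt\ \ge\ s^2\int_0^1(l_2+l_3+l_4)^2dt=\omega_0^2 .\tag{D.2}
$$
The second inequality is Cauchy–Schwarz.

Suppose that equality holds throughout. Then $\eta_3$ and $\eta_4$ are affine in $u$, and $l_2/\bar a_2=l_3/\bar a_3=l_4/\bar a_4$. Since $l_2\not\equiv0$, also $l_4\not\equiv0$, which forces $\theta_j(u)=u$. The slope of $\eta_3$ is then its coefficient of $u$, namely $-\beta_jy$. Thus $y'=(\bar a_2\beta_j/\bar a_3)\,y$. As $y(0)=0$, this gives $y\equiv0$, contradicting $\bar s_2^2\int y'^2dt=1/q$. The inequality is therefore strict.

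Now take equal fractions, so that $\bar s_i^2=3s^2$. If $f$ lies in the selected span, integration by parts gives $r=0$ and $\beta^\top\theta_S=f$. Then $l_4=0$, and
$$
\omega_0^2\le2s^2\int_0^1(l_2^2+l_3^2)\,dt\le\tfrac23\omega_{\rm PSI}^2 .
$$
If $f$ is also affine, the terms with $k\ge2$ in (D.2) vanish, and $\int l_2l_3\,dt=f'\int yy'\,dt=0$. Hence $\omega_{\rm PSI}^2=3s^2\int(l_2^2+l_3^2)\,dt=3\omega_0^2$. ∎

*Proof of Proposition 2.* All majorants of $g$ have the same linear part, and homogeneous parts of different degrees are orthogonal. Thus
$$
\Gamma(g)^2=|\nabla g(0)|^2+\Gamma(g^\circ)^2 .
$$
If $g^\circ\le0$, the zero polynomial shows that $\Gamma(g^\circ)=0$. If $g^\circ(w)>0$ for some $w$, then $\Gamma(g^\circ)\ge g^\circ(w)/\|k_w\|>0$. Continuity of $t\mapsto\Gamma(\pm g_t^\circ)$ proves part 1.

For part 2, the Hessian $Q'$ of any majorant at zero satisfies $Q'\succeq Q$. The quadratic part of that majorant has squared norm $\frac12|Q'|^2$. In an eigenbasis of $Q$, each diagonal entry of $Q'$ is at least the corresponding eigenvalue of $Q$, so $|Q'|\ge|Q_+|$. The stated polynomial is a majorant and attains this bound. ∎
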